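\documentclass[10pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\sP}{\mathsf P}
\newcommand{\Reg}{\mathcal R_T^{\mathrm{vel}}}
\newcommand{\App}{\mathcal A_T}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\BL}{\mathrm{BL}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Analytic Networks Beat the Square-Root Rate\\ in Predictive Flow Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
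When a flow-matching field is deployed ahead of each batch from a drifting target, the known minimax dynamic regret in the relative velocity risk variation $\Omega$ is $\sqrt{T\Omega}$. The lower bound behind this rate uses one specially built network. We ask which networks are that hard, and show that the usual analytic architectures never are. For every fixed network built from tanh, SiLU, GELU, softmax attention, or regularized normalization, with a compact convex parameter set, a budget-free learner that averages two fits has regret $\widetilde O(1+\Omega+T^{1/3}(\Omega/m)^{2/3})$ with batches of size $m$. The bound has no approximation term and covers uniform flow time, nonaffine paths, and arbitrary endpoint couplings. A lower bound for all learners matches it in $T$, $\Omega$, and $m$ up to logarithms. In contrast, one flat interval in an otherwise smooth activation restores the square-root exponent. The main tool is a Markov-type inequality proved by resolution of singularities: a change of law that moves all risk comparisons by at most $\omega$ moves the comparison of two fields by at most $\widetilde O(\omega)$ times their distance as functions. Constants and logarithmic exponents depend on the architecture and are not explicit.
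\end{abstract}

\section{Introduction}
A flow-matching model is a velocity field fitted by least squares along paths from noise to data \citep{lipman2023}. If the data law drifts, the field in use was always fitted to an earlier law. \citet{srikanth2026} measure the resulting loss by dynamic regret against each round's best network. Up to logarithmic factors and approximation and fitting costs, they obtain two rates. Wasserstein movement $V_\mu$ of the target costs $T^{1/3}V_\mu^{2/3}$. The weaker budget $\Omega$, which records only how risk comparisons within the class change, costs $\sqrt{T\Omega}$.

Their lower bound for $\Omega$ uses a network that vanishes on the bulk of the data and responds to a rare, distant component. Its activation is exactly flat outside an interval. Many activations in use have no flat part. Can a tanh network, or a transformer with GELU units, also force regret $\sqrt{T\Omega}$?

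It cannot. For these classes, a drift of size $\omega$ in relative risk costs about $\omega^2$, and the two budgets have the same exponents. The activation thus changes the minimax exponent even when the architecture and the parameter constraints are held fixed.

The proof has to overcome three obstacles. Neural parametrizations are singular, so a bound on parameter gradients does not give a bound in terms of the distance between fields. The input law moves with the target, so that distance itself changes between rounds. Finally, the class is nonconvex and misspecified, so its risk need not grow quadratically around a minimizer. Section~\ref{sec:outline} treats the moving norm, the singularities, and the missing curvature.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{The minimax rate for analytic networks.} The learner Twin-FM has regret $\widetilde O(1+\Omega+T^{1/3}(\Omega/m)^{2/3})$, however badly the class is misspecified (Theorem~\ref{thm:main}). The same bound holds for target movement in the bounded-Lipschitz distance (Theorem~\ref{thm:target}). With a Gaussian base and the sine--cosine path, both bounds are optimal up to logarithms for every admissible class that contains the small constant fields (Proposition~\ref{prop:lower}).
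\item \textbf{Relative risk is a second-order budget.} The oscillation of a risk increment over the class controls its Lipschitz constant in function space, up to logarithms (Lemma~\ref{lem:markov}). This needs neither identifiability nor smoothing by the base noise.
\item \textbf{Smoothness is not enough.} Every nonconstant, bounded, continuous, nondecreasing activation with a flat interval forces the exponent $1/2$, already with one hidden layer (Proposition~\ref{prop:flat}). This holds against learners that may deploy any measurable field. The earlier square-root lower bound concerns proper learners in one class.
\end{enumerate}

\section{Related Work}
\paragraph{Flow matching.}
The protocol and the budget $\Omega$ are due to \citet{srikanth2026}, the closest earlier work. Their learner DyProd-FM is proper, and its bounds contain a multiple of the cumulative approximation error, which is linear in $T$ under persistent misspecification. Their target-law rate excludes uniform flow time and nonaffine paths, and they leave the dependence on $m$ open. We remove these restrictions for analytic classes. Hiding drift in a rare tail event, as Proposition~\ref{prop:flat} does, is an idea from their paper and from \citet{sahoo2026}.

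\paragraph{Dynamic regret.}
For sup-norm variation of the losses, the square-root rate is minimax even under strong convexity \citep{besbes2015}. The exponents $(1/3,2/3)$ are known for the path variation of minimizers of curved convex losses \citep{baby2019,huang2025}. \citet{huang2025} also treat the batch size. Discrepancy bounds for general classes are first order in the drift \citep{mohri2012,mazzetto2023}. \citet{brock2026} obtain a quadratic drift term under a strong-convexity-type condition in the parameters, and analyze it sharply for linear regression. That condition can fail for neural networks. Our window selection follows \citet{mazzetto2023}, in the form of \citet{goldenshluger2011}. Our two-fit average is a variant of the star algorithm \citep{audibert2007}, analyzed through a negative quadratic term as in \citet{liang2015}.

\paragraph{Singular models.}
\citet{watanabe2009} uses resolution of singularities to factor the log-likelihood ratio of an analytic model, at a fixed true law, as a monomial times a regular function. Lemma~\ref{lem:factor} applies this device to pairs of parameters. Uniform growth inequalities for analytic families, related to Lemma~\ref{lem:norm}, appear in \citet{francoise1997}. The new step is Lemma~\ref{lem:markov}, which combines the factorization with polynomial inequalities and is uniform over pairs of laws with unbounded support.

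\section{Problem Setting}
\subsection{Sampling and Velocity Risk}
Fix a base law $\nu$ and targets $\mu_1,\dots,\mu_T$ on $\R^d$, couplings $\Pi_t$ of $(\nu,\mu_t)$, and a flow-time law $\lambda$ on $[0,1]$. Independent pairing means $\Pi_t=\nu\otimes\mu_t$. The sequence is deterministic, and a random exogenous sequence is covered by conditioning. In round $t$ the learner deploys a field $v_t$ and then sees $m$ triples $(X_0,X_1,r)\sim\Pi_t\otimes\lambda$. All triples are independent. An interpolation $I_r$ with derivative $Z_r$ turns a triple into an example
\[
 \xi=(U,Z),\qquad U=(I_r(X_0,X_1),r),\qquad Z=Z_r(X_0,X_1),
\]
whose law is $\sP_t$. Write $\E_t$ for its expectation, $\norm f_t^2=\E_t\norm{f(U)}^2$, and $b_t(U)=\E_t[Z\mid U]$. For a class $\V$ and any measurable field $v$, put
\[
 L_t(v)=\E_t\norm{v(U)-Z}^2,\qquad F_t(v)=L_t(v)-\inf_{\V}L_t,\qquad a_t=\inf_{w\in\V}\norm{w-b_t}_t^2.
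\]
Orthogonality gives $\norm{v-b_t}_t^2=F_t(v)+a_t$. Regret and cumulative approximation error are $\Reg=\sum_tF_t(v_t)$ and $\App=\sum_ta_t$. We also use a reference norm that does not move with $t$:
\[
 \norm f_\circ^2=\int_{[0,1]^{d+1}}\norm{f(u)}^2\,du.
\]

\subsection{Two Measures of Nonstationarity}
Let $\osc(f)=\sup_\V f-\inf_\V f$, which is a seminorm. The relative velocity risk variation and its cap $\Omega$ are given by
\[
 \omega_t=\tfrac12\osc(L_{t+1}-L_t),\qquad \Omega_{s:t}=\sum_{j=s}^{t-1}\omega_j,\qquad \Omega_{1:T}\le\Omega.
\]
For target movement, let $\BL(\mu,\mu')$ be the supremum of $\int f\,d(\mu-\mu')$ over $1$-Lipschitz $f$ with $|f|\le1$, and let $V_{\BL}$ be a cap on $\sum_{t<T}\BL(\mu_{t+1},\mu_t)$. Since $\BL\le\min\{W_1,2\,\mathrm{TV}\}$ and $W_1\le W_2$, a bound in $V_{\BL}$ implies bounds in these three distances. The learner knows neither cap.

\subsection{Assumptions}
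\begin{assumption}[Endpoint envelope]\label{ass:tails}
For some $\kappa>0$ and all $t$, $\E_t\exp(\norm{X_j}^2/\kappa^2)\le2$ for $j=0,1$.
\end{assumption}

\begin{assumption}[Path and base]\label{ass:path}
The label $Z_r$ is jointly Borel with $\norm{Z_r(x_0,x_1)}\le c_Z(\norm{x_0}+\norm{x_1}+1)$, and $I_r=x_0+\int_0^rZ_s\,ds$ satisfies $I_1=x_1$. The support of $\nu$ has nonempty interior, and $\lambda((0,\delta))>0$ for every $\delta>0$.
\end{assumption}
\begin{remark}
The two envelopes are those of \citet{srikanth2026}. The last sentence admits Gaussian and uniform bases, and uniform, Beta, and logit-normal flow times. Nothing is required near $r=1$.
\end{remark}

Call $f:\R^a\to\R^b$ \emph{tempered} if there are $A,k\ge1$ with the following property. For each real $x$, with $\varrho_f(x)=A(1+\norm x)^k$, the map $f$ extends holomorphically to the complex ball of radius $1/\varrho_f(x)$ about $x$, and $\norm f\le\varrho_f(x)$ there.

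\begin{assumption}[Analytic class]\label{ass:class}
$\V=\{v_\theta:\theta\in\Theta\}$, where $\Theta\subset\R^P$ is compact and convex with nonempty interior, and $(\theta,u)\mapsto v_\theta(u)$ is tempered on $\R^P\times\R^{d+1}$.
\end{assumption}
\begin{remark}
Lemma~\ref{lem:tempered} verifies temperedness for every finite network made of sums, products, tanh, sigmoid, sine, softplus, SiLU, GELU, softmax, and normalization with a positive regularizer. Layerwise norm constraints give a convex $\Theta$, and a convex set with empty interior can be reparametrized within its affine hull. The class $\V$ is in general nonconvex.
\end{remark}

Write $\ell_\theta(\xi)=\norm{v_\theta(u)-z}^2$ for $\xi=(u,z)$. The letters $C,c,J$ denote positive constants that may change between occurrences. They depend only on the parametrized class, on $\nu,\lambda,\kappa,c_Z$, and on the design exponent $p$ below. They never depend on $T$, $m$, the budgets, the targets, or the couplings.

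\section{Main Results}
\subsection{The Learner: Twin-FM}
Twin-FM selects a window of recent batches, fits one network, and then fits a second with a small reward for differing from the first. It deploys their average. Let $\widehat L_{t,q}$ be the empirical loss on rounds $t-q,\dots,t-1$, and let $\mathcal Q_t=\{1,2,4,\dots\}\cap[1,t-1]$.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\centerline{\textbf{Algorithm 1:} Twin-FM}\smallskip
\textbf{Given:} $T$, $m$, and $p$ such that $\sup_\Theta\ell_\theta(\xi)=O((1+\norm\xi)^p)$.\\
\textbf{Design parameters:} $\Lambda=\log(emT)$ and $s_q=\Lambda^{p+1}/\sqrt{mq}$.\\
Deploy any $v_1=v_1^{(1)}\in\V$. For $t=2,\dots,T$:
\begin{enumerate}[label=\arabic*:,itemsep=1pt,topsep=3pt]
\item For $q\in\mathcal Q_t$, set $A_q=\max_{q'\in\mathcal Q_t,\,q'\le q}\,[\osc(\widehat L_{t,q}-\widehat L_{t,q'})-2s_{q'}]_+$.
\item Choose $\hat q\in\argmin_{q\in\mathcal Q_t}(A_q+2s_q)$.
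\item Fit $v_t^{(1)}\in\argmin_{v\in\V}\widehat L_{t,\hat q}(v)$.
\item Fit $v_t^{(2)}\in\argmin_{v\in\V}\{\widehat L_{t,\hat q}(v)-\Lambda^{-1}\norm{v-v_t^{(1)}}_\circ^2\}$.
\item Deploy $v_t=\frac12(v_t^{(1)}+v_t^{(2)})$ and receive batch $t$.
\end{enumerate}
\end{minipage}}
\medskip

For feed-forward networks with Lipschitz activations, $p=2$ is valid. The optimizations are exact, with measurable choices among minimizers. Our guarantees are statistical and make no claim about running time.

\subsection{Theoretical Guarantees}
\begin{theorem}[Relative-risk tracking]\label{thm:main}
Under Assumptions~\ref{ass:tails}--\ref{ass:class}, with probability at least $1-1/(mT)$, Twin-FM satisfies
\begin{equation}\label{eq:round}
 F_t(v_t)\le C\Lambda^J\mathcal E_t,\qquad \mathcal E_t=\min_{1\le q<t}\Big\{\frac1{mq}+\Omega_{t-q:t}^2\Big\},
\end{equation}
for all $2\le t\le T$. Moreover,
\begin{equation}\label{eq:main}
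 \E\Reg\le\mathsf F_T(\Omega):=C\Lambda^J\big(1+\Omega+T^{1/3}(\Omega/m)^{2/3}\big).
\end{equation}
The proper learner that deploys $v_t^{(1)}$ has expected regret at most $\mathsf F_T(\Omega)+4\sqrt{\mathsf F_T(\Omega)\App}$.
\end{theorem}
For fixed positive $\Omega$ and $m$, this replaces $\widetilde O(\sqrt T+\App)$ by $\widetilde O(T^{1/3})$. The proper variant also has sublinear regret when $\App$ is of order $T$.

\begin{theorem}[Target-law tracking]\label{thm:target}
Suppose in addition that pairing is independent and that $Z_r(x_0,\cdot)$ is $c_Z$-Lipschitz for all $r,x_0$. Then the two regret bounds of Theorem~\ref{thm:main} hold with $V_{\BL}$ in place of $\Omega$.
\end{theorem}

\paragraph{Lower bounds.}
Appendix~\ref{app:lower} uses a Gaussian base and the sine--cosine path, and lets the learner deploy any measurable field. For $1\le\Omega\le T$, every admissible class containing the small constant fields forces regret $c(\Omega+T^{1/3}(\Omega/m)^{2/3})$, and likewise for $V_{\BL}$ (Proposition~\ref{prop:lower}). An activation with a flat interval forces $c_\delta\sqrt{T\Omega/m}\,(\Omega/(mT))^\delta$ for every $\delta\in(0,1)$ and $\Omega\le c_\delta T$ (Proposition~\ref{prop:flat}).

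For example, take one hidden layer, all weights and biases in $[-5,5]$, uniform flow time, and $m=\Omega=1$. With tanh, the minimax regret is $T^{1/3+o(1)}$. With a nondecreasing $C^\infty$ activation that equals tanh on $[-3,3]$ and is constant on each side outside $[-4,4]$, it is at least $T^{1/2-o(1)}$.

\section{Proof Outline of the Main Results}\label{sec:outline}
Resolution of singularities writes every difference $v_\theta-v_{\theta'}$ as a scalar monomial times a member of a compact family of nonzero analytic functions. The first two lemmas below follow from this factorization. Appendix~\ref{app:useful} proves the statements of this section.

\subsection{One Norm for All Targets}
\begin{lemma}[Norm comparison]\label{lem:norm}
Under Assumptions~\ref{ass:tails}--\ref{ass:class}, there is a constant $c_0>0$, independent of the targets and couplings, such that $\norm{v-w}_t\ge c_0\norm{v-w}_\circ$ for all $v,w\in\V$ and all $t$.
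\end{lemma}
At small flow times the input is close to a base sample, whatever the target is. A nonzero analytic function cannot vanish on all such inputs, and compactness makes this uniform.

\subsection{From Oscillation to Second-Order Transfer}
For $R\ge1$, call a probability law $\sP$ on $\R^{2d+1}$ \emph{$R$-light} if $\int e^{\norm\xi/R}d\sP\le3$. All $\sP_t$ are $R_0$-light for one constant $R_0$. Every law supported in the ball of radius $R$, including an empirical law, is $R$-light.

\begin{lemma}[Markov inequality for risk increments]\label{lem:markov}
Under Assumption~\ref{ass:class}, let $\sP,\sP'$ be $R$-light and $D(v_\theta)=\int\ell_\theta\,d(\sP-\sP')$. For every integer $n\ge1$ and all $v,w\in\V$,
\[
 |D(v)-D(w)|\le C(Rn)^J\big(\osc(D)+e^{-n}\big)\norm{v-w}_\circ,
\]
where $C,J$ depend only on the parametrized class.
\end{lemma}
The definition of oscillation gives only $|D(v)-D(w)|\le\osc(D)$. To gain the factor $\norm{v-w}_\circ$, we first use analyticity to bound every fixed derivative of a truncated $D$ by its oscillation, up to logarithms. We then observe that $D(v)-D(w)$ is divisible by the same monomial as $v-w$. Division costs only a fixed number of derivatives.

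\subsection{Curvature from Two Fits}
\begin{lemma}[Two-fit inequality]\label{lem:twofit}
Under Assumptions~\ref{ass:tails}--\ref{ass:class}, let $L_t-\widehat L$ be $\epsilon$-Lipschitz on $(\V,\norm\cdot_\circ)$, and let $0<\eta\le c_0^2/4$. If $v^{(1)}$ minimizes $\widehat L$ and $v^{(2)}$ minimizes $\widehat L-\eta\norm{\cdot-v^{(1)}}_\circ^2$ over $\V$, then
\[
 F_t(v^{(1)})\le(\epsilon/c_0)^2+4(\epsilon/c_0)\sqrt{a_t},\qquad
 F_t\big(\tfrac12(v^{(1)}+v^{(2)})\big)\le\epsilon^2/\eta.
\]
\end{lemma}

\begin{proposition}[Cost of a stale optimum]\label{prop:stale}
Under Assumptions~\ref{ass:tails}--\ref{ass:class}, let $v_s^\star$ minimize $L_s$ over $\V$ and let $\omega=\frac12\osc(L_t-L_s)>0$. With $\tilde\omega=C\omega\log^J(e+1/\omega)$,
\[
 F_t(v_s^\star)\le\tilde\omega^2+4\tilde\omega\sqrt{a_t}.
\]
\end{proposition}

\subsection{Proofs of Theorems 1 and 2 from the Transfer}
Hoeffding's inequality and the window rule give $\osc(\widehat L_{t,\hat q}-L_t)=\widetilde O(\sqrt{\mathcal E_t})$. This is a slow-rate estimate. Lemma~\ref{lem:markov}, applied to $\sP_t$ and the empirical law, turns it into a Lipschitz bound, and Lemma~\ref{lem:twofit} squares it. Sampling error and drift therefore become second order in the same step. Appendix~\ref{app:main} sums the result over rounds, and Appendix~\ref{app:target} bounds $\Omega$ in terms of $V_{\BL}$.

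\begin{remark}[DyProd-FM on analytic classes]
The proof of the variation branch of Theorem~2 in \citet{srikanth2026} uses $W_2$ only through the triangle inequality and their Lemma~1. Lemmas~\ref{lem:norm} and~\ref{lem:markov} give the inequality of that lemma with $W=\sum_{j=s}^{t-1}(\omega_j+T^{-2})$, a polylogarithmic coefficient, and no remainders. When both sets of assumptions hold, DyProd-FM itself thus has regret $\widetilde O(1+T^{1/3}\Omega^{2/3})$, plus its approximation and fitting costs.
\end{remark}

\section{Conclusion}
For fixed tempered analytic networks, predictive flow matching has the minimax rate $\Omega+T^{1/3}(\Omega/m)^{2/3}$ up to logarithms when $1\le\Omega\le T$. A flat interval in the activation brings back the square-root exponent. The proof does not say at what horizon the faster rate becomes visible, and the logarithmic exponent in Lemma~\ref{lem:markov} must grow with the width (Proposition~\ref{prop:width}). Explicit constants, architectures that grow with $T$, and efficient optimization are not addressed here.

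\section*{AI Use Statement}
This manuscript, including its proofs, was produced by a language model.

\appendix
\section{Consequences of Assumptions}
\begin{lemma}[Tempered maps]\label{lem:tempered}
Every partial derivative of a tempered map has polynomial growth. Concatenations and compositions of tempered maps are tempered. Polynomials, softmax, and $x\mapsto(\delta+\norm x^2)^{-1/2}$ with $\delta>0$ are tempered. So is every scalar function that extends holomorphically, with bounded derivative, to a strip around $\R$.
\end{lemma}
\begin{proof}
The first claim is Cauchy's estimate. Concatenations, polynomials, and functions on a strip follow directly from the definition. Softmax has entries of modulus at most $1/\cos1$ when all imaginary parts lie in $[-1,1]$. For normalization, $\operatorname{Re}(\delta+\sum_iz_i^2)\ge\delta/2$ when $\norm{\operatorname{Im}z}^2\le\delta/2$.

For composition, the Schwarz lemma gives $\norm{f(x+\zeta)-f(x)}\le2\varrho_f(x)^2\norm\zeta$ when $\norm\zeta<1/\varrho_f(x)$. Hence $g\circ f$ is holomorphic and bounded by $\varrho_g(f(x))$ on the ball of radius $1/[2\varrho_f(x)^2\varrho_g(f(x))]$ about $x$. Finally, $\varrho_g(f(x))$ has polynomial growth because $\norm{f(x)}\le\varrho_f(x)$.
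\end{proof}
The scalar activations listed after Assumption~\ref{ass:class} have bounded derivative on $|\operatorname{Im}z|<1$. The lemma also shows that $(\theta,\xi)\mapsto\ell_\theta(\xi)$ is tempered.

Assumption~\ref{ass:path} gives $\norm\xi\le(1+2c_Z)(1+\norm{X_0}+\norm{X_1})$. Thus $\E_te^{\norm\xi}\le C$ by Assumption~\ref{ass:tails} and Cauchy--Schwarz, and Jensen's inequality makes every $\sP_t$ $R_0$-light for a constant $R_0\ge1$. For every $R$-light $\sP$ and all $k,n\ge0$,
\begin{equation}\label{eq:tail}
 \int_{\norm\xi\ge2Rn}(1+\norm\xi)^k\,d\sP\le C_kR^ke^{-n}.
\end{equation}
Indeed, $(1+s)^k\le C_kR^ke^{s/(2R)}$ for $s\ge0$, and $1\le e^{-n}e^{s/(2R)}$ for $s\ge2Rn$. In particular, $L_t(v_\theta)$ is continuous on $\Theta$, its minimum is attained, $L_t\le C$ on the convex hull of $\V$, and $\omega_t\le C$.

\section{Useful Results to Prove Theorems 1 and 2}\label{app:useful}
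\subsection{Two Cited Theorems}
\emph{Resolution of singularities} (\citealp{hironaka1964}; see \citealp[Section~4]{bierstone1988}). Let $K\not\equiv0$ be real analytic on $\R^N$. There are a real analytic $N$-manifold $M$ and a proper surjective analytic map $\varphi:M\to\R^N$ with the following property. Each point of $M$ is the origin of local coordinates $y$ in which $K\circ\varphi$ is a monomial in $y$ times a nowhere vanishing analytic function.

\emph{Markov's inequality on convex bodies} \citep{wilhelmsen1974}. If $\mathcal K\subset\R^P$ is compact and convex with minimal width $w(\mathcal K)>0$, every real polynomial $f$ of degree at most $n$ satisfies $\sup_{\mathcal K}\norm{\nabla f}\le4n^2w(\mathcal K)^{-1}\sup_{\mathcal K}|f|$.

\subsection{Factoring Differences of Networks}
We use repeatedly that integrating a jointly analytic function over a compact set of one variable leaves an analytic function of the other. In particular, $K(\theta,\theta')=\norm{v_\theta-v_{\theta'}}_\circ^2$ is analytic on $\R^{2P}$. If $K\equiv0$, analyticity in $u$ makes $\V$ a single field, and Lemmas~\ref{lem:norm} and~\ref{lem:markov} are trivial.

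Otherwise resolve $K$, cover the compact preimage of $\Theta^2$ by finitely many coordinate cubes, and rescale each to $Y=[-1,1]^{2P}$. We obtain finitely many \emph{charts} $\varphi$, analytic near $Y$, whose images $\varphi(Y)$ cover $\Theta^2$ and which satisfy
\begin{equation}\label{eq:chart}
 K(\varphi(y))=\rho(y)\,y^{2\gamma},\qquad c\le\rho(y)\le C\quad(y\in Y).
\end{equation}
The multi-index $\gamma$ depends on the chart. The exponents are even and $\rho$ is positive because $K\ge0$.

Say that a function $H$, smooth near $Y$, \emph{vanishes to order $\gamma$} if $\partial_i^jH(y)=0$ whenever $y\in Y$, $y_i=0$, and $j<\gamma_i$. By Leibniz's rule, multiplication by a smooth function preserves this property. It implies
\begin{equation}\label{eq:divide}
 H(y)=y^\gamma\int_{[0,1]^{2P}}(\partial^\gamma H)(s_1y_1,\dots,s_{2P}y_{2P})\,d\mathfrak m_\gamma(s)\qquad(y\in Y).
\end{equation}
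Here $\mathfrak m_\gamma$ is the product measure whose $i$th factor is $(1-s)^{\gamma_i-1}ds/(\gamma_i-1)!$, or the point mass at $1$ if $\gamma_i=0$. Its mass is at most one. To prove \eqref{eq:divide}, apply Taylor's formula in $y_1$. The function $\partial_1^{\gamma_1}H$ retains the vanishing conditions for $i\ge2$, because $\partial_1$ is tangent to $\{y_i=0\}$. Continue through the remaining coordinates.

\begin{lemma}[Factorization]\label{lem:factor}
In a chart, put $g(y,u)=v_\theta(u)-v_{\theta'}(u)$ with $(\theta,\theta')=\varphi(y)$. For each $u$, the function $g(\cdot,u)$ vanishes to order $\gamma$. Moreover, $g(y,u)=y^\gamma h(y,u)$, where $h$ is continuous on $Y\times\R^{d+1}$, and $h(y,\cdot)$ is analytic and not identically zero for every $y\in Y$. For some $k$ and all $v,w\in\V$,
\begin{equation}\label{eq:pointwise}
 \norm{v(u)-w(u)}\le C(1+\norm u)^k\norm{v-w}_\circ\qquad(u\in\R^{d+1}).
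\end{equation}
\end{lemma}
\begin{proof}
Fix $y\in Y$ with $y_i=0$. Let $j$ be the least index, if there is one, for which $\partial_i^jg(y,\cdot)$ is not identically zero. This function is analytic on $\R^{d+1}$, so its reference norm is positive. Taylor's formula, uniformly on the unit cube, gives
\[
 \norm{g(y+se_i,\cdot)}_\circ=|s|^j\big(\norm{\partial_i^jg(y,\cdot)}_\circ/j!+o(1)\big)\qquad(s\to0).
\]
By \eqref{eq:chart}, the left side is at most $C|s|^{\gamma_i}$. Hence $j\ge\gamma_i$, which proves the first claim.

Define $h(\cdot,u)$ as the integral in \eqref{eq:divide} with $H=g(\cdot,u)$. It is jointly continuous and analytic in $u$. Equation~\eqref{eq:chart} gives $\norm{h(y,\cdot)}_\circ^2=\rho(y)\ge c$ wherever $y^\gamma\ne0$, and then on all of $Y$ by continuity. The chain rule, compactness of $\varphi(Y)$, and Lemma~\ref{lem:tempered} give $\norm{h(y,u)}\le C(1+\norm u)^k$. Since $|y^\gamma|\le C\norm{g(y,\cdot)}_\circ$ and the charts cover $\Theta^2$, \eqref{eq:pointwise} follows.
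\end{proof}

\subsection{Proof of Lemma~\ref{lem:norm}}
Fix a chart and $y\in Y$. Since $h(y,\cdot)$ is analytic and nonzero, there is a least $j$ for which $x\mapsto\partial_r^jh(y,(x,0))$ is not identically zero. This function is nonzero at some $x_*\in\operatorname{supp}\nu$, because the support has interior points. Taylor's formula gives $h(y,(x,r))=r^j\tilde h(x,r)$, with $\tilde h$ continuous and $\tilde h(x_*,0)\ne0$. Choose $\delta\in(0,1)$ so that $h(y,\cdot)$ has no zero on $\bar B(x_*,2\delta)\times(0,\delta]$.

Let $p_*=\nu(B(x_*,\delta))>0$, and choose $M$ with $2e^{-M^2/\kappa^2}\le p_*/2$. Under every admissible coupling, the event
\[
 \{\norm{X_0-x_*}<\delta,\ \norm{X_1}\le M\}
\]
has probability at least $p_*/2$. On it, $\norm{I_r-X_0}\le rc_Z(\norm{x_*}+\delta+M+1)$. Choose $r_0\in(0,\delta]$ so that this is at most $\delta$ for $r\le r_0$, and then $r_1>0$ with $\lambda([r_1,r_0])>0$. Under every admissible law, $U$ lies in the compact set $\bar B(x_*,2\delta)\times[r_1,r_0]$ with probability at least $p_*\lambda([r_1,r_0])/2$.

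By continuity, $\norm{h(y',\cdot)}$ has a positive lower bound on this set, uniformly for $y'$ near $y$. So $\norm{h(y',\cdot)}_t$ is bounded below uniformly over those $y'$ and over all admissible laws. Compactness of $Y$ and finiteness of the charts give one bound $c>0$ for all $y$. Therefore $\norm{g(y,\cdot)}_t\ge c|y^\gamma|\ge c_0\norm{g(y,\cdot)}_\circ$. \qed

\subsection{Proof of Lemma~\ref{lem:markov}}
Regard $D$ as a function of $\theta$.

\textbf{Step 1: remove the tails.} Let $S=2Rn$ and write $D=D_0+D_1$, where $D_0$ integrates over $\norm\xi\le S$. We have
\begin{equation}\label{eq:squares}
 \ell_\theta(\xi)-\ell_{\theta'}(\xi)=\langle v_\theta(u)-v_{\theta'}(u),\,v_\theta(u)+v_{\theta'}(u)-2z\rangle.
\end{equation}
By \eqref{eq:pointwise} and \eqref{eq:tail}, for some $k$ and all $\theta,\theta'\in\Theta$,
\begin{equation}\label{eq:D1}
 |D_1(\theta)-D_1(\theta')|\le CR^ke^{-n}\norm{v_\theta-v_{\theta'}}_\circ,\qquad
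 \osc(D_0)\le\osc(D)+CR^ke^{-n}.
\end{equation}

\textbf{Step 2: bound derivatives by the oscillation.} Fix $\theta_0\in\Theta$ and put $f=D_0-D_0(\theta_0)$. This function is analytic on $\R^P$, and $|f|\le\osc(D_0)$ on $\Theta$. Because the loss is tempered, there is $\varrho=CS^{k'}\ge1$ such that, about each $\theta\in\Theta$, $f$ is holomorphic and bounded by $\varrho$ on the complex ball of radius $1/\varrho$. Set
\[
 E=\osc(D_0)+\varrho e^{-n}.
\]
Fix $\theta\in\Theta$ and let $f_n$ be the Taylor polynomial of degree $n$ at $\theta$. Cauchy's estimate on complex lines bounds the homogeneous term of degree $j$, at displacement $\zeta$, by $\varrho(\varrho\norm\zeta)^j$. Hence $|f-f_n|\le\varrho e^{-n}$ on the complex ball of radius $1/(e\varrho)$ about $\theta$.

Let $\delta=1/[e\varrho(1+\operatorname{diam}\Theta)]$. The convex body $\theta+\delta(\Theta-\theta)$ contains $\theta$ and lies both in $\Theta$ and in that ball. So $|f_n|\le E$ on it. Put $B=4n^2/(\delta w(\Theta))$. Iterating Markov's inequality gives $|\partial^{\mathbf j}f_n(\theta)|\le B^{|\mathbf j|}E$ for every multi-index $\mathbf j$, and therefore
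\[
 |f_n(\theta+\zeta)|\le E\exp(B\norm\zeta_1)\qquad(\zeta\in\mathbb C^P).
\]
For $\tau=c/(\varrho n^2)\le1$ with $c$ small, it follows that $|f|\le4E$ on the complex ball of radius $2\tau$ about each $\theta\in\Theta$. Cauchy's estimate now gives
\begin{equation}\label{eq:derivs}
 |\partial^{\mathbf j}f|\le C_{\mathbf j}\tau^{-|\mathbf j|}E\quad\text{at every real point within distance $\tau$ of $\Theta$.}
\end{equation}

\textbf{Step 3: divide by the monomial.} Mollify the indicator of the $\tau/2$-neighborhood of $\Theta$ at scale $\tau/4$. The result $\chi$ equals one on $\Theta$, is supported within distance $\tau$ of $\Theta$, and satisfies $|\partial^{\mathbf j}\chi|\le C_{\mathbf j}\tau^{-|\mathbf j|}$. Define
\[
 G(\theta,\theta')=\chi(\theta)\chi(\theta')\,[f(\theta)-f(\theta')].
\]
By \eqref{eq:derivs}, $|\partial^{\mathbf j}G|\le C_{\mathbf j}\tau^{-|\mathbf j|}E$ on all of $\R^{2P}$.

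In a chart, \eqref{eq:squares} and Lemma~\ref{lem:factor} show that $\ell_\theta(\xi)-\ell_{\theta'}(\xi)$ vanishes to order $\gamma$ for each $\xi$. Differentiating under the integral over the compact set $\norm\xi\le S$ shows the same for $f(\theta)-f(\theta')$, and hence for $G\circ\varphi$. Equation~\eqref{eq:divide} and the chain rule yield
\[
 |G(\varphi(y))|\le|y^\gamma|\sup_Y|\partial^\gamma(G\circ\varphi)|\le C\tau^{-|\gamma|}E\,|y^\gamma|\qquad(y\in Y).
\]

\textbf{Step 4: combine.} Every $(\theta,\theta')\in\Theta^2$ equals $\varphi(y)$ in some chart, and there $G=D_0(\theta)-D_0(\theta')$. With $N$ the largest $|\gamma|$ over the charts, \eqref{eq:chart} gives
\[
 |D_0(\theta)-D_0(\theta')|\le C(\varrho n^2)^NE\,\norm{v_\theta-v_{\theta'}}_\circ.
\]
Inserting $\varrho=C(2Rn)^{k'}$ and both parts of \eqref{eq:D1} proves the lemma. \qed

\subsection{Proofs of Lemma~\ref{lem:twofit} and Proposition~\ref{prop:stale}}
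Let $v^\star$ minimize $L_t$ over $\V$, and put $x=\norm{v^\star-v^{(1)}}_\circ$ and $y=\norm{v^{(2)}-v^{(1)}}_\circ$. Comparing each fit with $v^\star$ in its own objective, and then using the Lipschitz hypothesis, gives
\[
 F_t(v^{(1)})\le\epsilon x,\qquad F_t(v^{(2)})\le\eta y^2-\eta x^2+\epsilon(x+y).
\]
Lemma~\ref{lem:norm} and the triangle inequality through $b_t$ give $c_0x\le\sqrt{F_t(v^{(1)})}+2\sqrt{a_t}$. The first claim follows from $(\epsilon/c_0)\sqrt{F}\le F/2+(\epsilon/c_0)^2/2$. For the second, the parallelogram identity and $\frac14\norm{v^{(1)}-v^{(2)}}_t^2\ge\eta y^2$ give
\begin{align*}
 F_t\big(\tfrac12(v^{(1)}+v^{(2)})\big)
 &=\tfrac12F_t(v^{(1)})+\tfrac12F_t(v^{(2)})-\tfrac14\norm{v^{(1)}-v^{(2)}}_t^2\\
 &\le\Big(\epsilon x-\frac\eta2x^2\Big)+\Big(\frac\epsilon2y-\frac\eta2y^2\Big)
 \le\frac{\epsilon^2}{2\eta}+\frac{\epsilon^2}{8\eta}.
\end{align*}
For Proposition~\ref{prop:stale}, apply Lemma~\ref{lem:markov} to $\sP_t,\sP_s$ with $R=R_0$ and $n=\lceil\log(e+1/\omega)\rceil$, so that $e^{-n}\le\omega$. Then use the first claim with $\widehat L=L_s$. \qed

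\subsection{The Logarithmic Exponent Depends on the Architecture}
\begin{proposition}\label{prop:width}
For $d=1$ and the class $\{\sum_{i=0}^Nc_i\tanh(x+b_i):|c_i|,|b_i|\le1\}$, Lemma~\ref{lem:markov} requires $J\ge N$.
\end{proposition}
\begin{proof}
Let $G$ be standard normal with density $\phi_{\mathcal N}$, let $k\ge1$ be an integer, and put $M_k(b)=\E[\tanh(G+b)e^{ikG}]$. Moving the contour to $\operatorname{Im}x=\pi$ crosses one pole, so
\[
 M_k(b)=2\pi i\,\phi_{\mathcal N}(i\pi/2-b)\,e^{-ikb}e^{-\pi k/2}+e^{-\pi k}\int_\R\tanh(x+b)e^{ikx}\phi_{\mathcal N}(x+i\pi)\,dx.
\]
Thus $\sup_{|b|\le1}|M_k(b)|\le Ce^{-\pi k/2}$, whereas $|M_k^{(N)}(0)|\ge ck^Ne^{-\pi k/2}$ for large $k$.

Let $\sP,\sP'$ be the laws of $((G,0),\pm\cos kG)$, which are $R$-light for an absolute $R$. Then $D(v)=-4\E[v(G)\cos kG]$ and $\osc(D)\le Ce^{-\pi k/2}$. The $N$th forward difference of $b\mapsto2^{-N}\tanh(x+b)$ at zero, with a small step, belongs to the class. Apply Lemma~\ref{lem:markov} to this field and the zero field with $n=2k$, divide by the $N$th power of the step, and let the step tend to zero. This gives $|\operatorname{Re}M_k^{(N)}(0)|\le Ck^Je^{-\pi k/2}$. Using sine bounds the imaginary part. Letting $k\to\infty$ proves $J\ge N$.
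\end{proof}

\section{Proof of Theorem 1}\label{app:main}
Every excess risk is at most $C$, and $\mathcal E_t\ge1/(mT)$. After enlarging $C$, we may therefore assume that $mT$ exceeds any fixed constant. In particular, assume $\Lambda^{-1}\le c_0^2/4$.

\medskip\noindent\textbf{Step 1: Uniform Concentration.}
Let $S=4R_0\Lambda$. By lightness, all $mT$ examples satisfy $\norm\xi\le S$ except with probability $3mTe^{-4\Lambda}\le1/(2mT)$. The truncated losses $\ell_\theta\mathbf1\{\norm\xi\le S\}$ lie in $[0,C\Lambda^p]$. By \eqref{eq:tail}, their means differ from the original risks by at most $C/(mT)$. Their Lipschitz constant on $\Theta$ is polynomial in $\Lambda$, hence at most $CmT$.

Take a $(mT)^{-2}$-net of $\Theta$ with at most $C(mT)^{2P}$ points. Apply Hoeffding's inequality to each net point and each of the at most $T^2$ windows, with total failure probability $1/(2mT)$. With probability at least $1-1/(mT)$, no example is truncated and, for all $1\le q<t\le T$,
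\[
 \osc\Big(\widehat L_{t,q}-\frac1q\sum_{s=t-q}^{t-1}L_s\Big)\le\frac{C\Lambda^{p+1/2}}{\sqrt{mq}}+\frac C{mT}\le s_q.
\]
The last step uses that $mT$ is large. Steps 2 and 3 take place on this event.

\medskip\noindent\textbf{Step 2: The Selected Window.}
Fix $t\ge2$ and put $e_q=s_q+2\Omega_{t-q:t}$. Telescoping gives $\osc(\widehat L_{t,q}-L_t)\le e_q$. For $q'\le q$ we have $e_q+e_{q'}\le2s_{q'}+4\Omega_{t-q:t}$. Hence, for $q\in\mathcal Q_t$,
\[
 A_{\hat q}+2s_{\hat q}\le A_q+2s_q\le2e_q.
\]
By the definition of $A$, $\osc(\widehat L_{t,\hat q}-\widehat L_{t,q})\le A_{\max(q,\hat q)}+2s_{\min(q,\hat q)}\le4e_q$. Rounding an arbitrary window length down to a power of two multiplies $e_q$ by at most $\sqrt2$. Therefore
\[
 \osc(\widehat L_{t,\hat q}-L_t)\le5\min_{q\in\mathcal Q_t}e_q\le C\Lambda^{p+1}\sqrt{\mathcal E_t}.
\]

\medskip\noindent\textbf{Step 3: Square the Error.}
Both $\sP_t$ and the empirical law of the selected window are $S$-light. Lemma~\ref{lem:markov} is deterministic, so it applies to this data-dependent window. With $R=S$ and $n=\lceil\Lambda\rceil$, it shows that $L_t-\widehat L_{t,\hat q}$ is $\epsilon_t$-Lipschitz, where $\epsilon_t=C\Lambda^J\sqrt{\mathcal E_t}$. Lemma~\ref{lem:twofit} with $\eta=\Lambda^{-1}$ gives
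\begin{equation}\label{eq:both}
 F_t(v_t)\le\Lambda\epsilon_t^2,\qquad F_t(v_t^{(1)})\le(\epsilon_t/c_0)^2+4(\epsilon_t/c_0)\sqrt{a_t}.
\end{equation}
This proves \eqref{eq:round}.

\medskip\noindent\textbf{Step 4: Variation Partition.}
If $\Omega=0$, take $q=t-1$ to get $\sum_t\mathcal E_t\le\Lambda/m$. Otherwise let $k=\lceil(mT\Omega^2)^{1/3}\rceil$, and group the rounds by the value of $\lfloor k\Omega_{1:t}/\Omega\rfloor$. This gives at most $k+1$ intervals, each with internal variation at most $\Omega/k$. In an interval starting at $a$, use $q=t-a$ for $t>a$, and $q=1$ for $t=a\ge2$. Since $\omega_t\le C$,
\[
 \sum_{t=2}^T\mathcal E_t\le\frac{(k+1)(1+\Lambda)}m+\frac{T\Omega^2}{k^2}+\sum_{t<T}\omega_t^2
 \le C\Lambda\big(1+\Omega+T^{1/3}(\Omega/m)^{2/3}\big).
\]
The first round and the failure event together contribute at most $C+CT/(mT)$ in expectation. Summing the first part of \eqref{eq:both} proves \eqref{eq:main}. Summing the second part with Cauchy--Schwarz proves the bound for the proper learner. \qed

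\section{Proof of Theorem 2}\label{app:target}
Let $\Psi_\theta(x)$ be the expectation of $\ell_\theta(\xi)$ over $(X_0,r)\sim\nu\otimes\lambda$ with $X_1=x$. Independent pairing gives $L_t(v_\theta)=\int\Psi_\theta\,d\mu_t$. The example $\xi$ is $2c_Z$-Lipschitz in $x$, and the loss and its gradient have polynomial growth. So there is $k$ such that, for every $S>0$ and $\theta\in\Theta$, both the supremum and the Lipschitz constant of $\Psi_\theta$ on $\{\norm x\le S\}$ are at most $C(1+S)^k$.

Take $S=2\kappa\sqrt\Lambda$ and $\chi(x)=\min\{1,(S+1-\norm x)_+\}$. Then $\chi\Psi_\theta$ has supremum and Lipschitz constant at most $C\Lambda^{k/2}$ on $\R^d$. Assumption~\ref{ass:tails} gives $\int(1-\chi)\Psi_\theta\,d\mu_t\le Ce^{-S^2/(2\kappa^2)}\le CT^{-2}$. Thus
\[
 \omega_t\le\sup_\V|L_{t+1}-L_t|\le C\Lambda^{k/2}\,\BL(\mu_{t+1},\mu_t)+CT^{-2}.
\]
Apply Theorem~\ref{thm:main} with the cap $\Omega=C\Lambda^{k/2}V_{\BL}+C/T$ and enlarge $C,J$. \qed

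\section{Minimax Lower Bounds}\label{app:lower}
Let $\nu=\mathcal N=N(0,I_d)$, use independent pairing, and take $I_r=\alpha X_0+\beta X_1$ with $\alpha=\cos(\pi r/2)$ and $\beta=\sin(\pi r/2)$. A \emph{learner} may deploy any field that depends measurably on past batches and independent seeds. A superscript $1$ denotes the first coordinate, $\mathbf e$ is the first basis vector, and $G$ is a standard normal scalar.

\subsection{A Block Reduction for Unrestricted Learners}
For a Lipschitz $f:\R\to[-\frac12,\frac12]$ with $\E f(G)=0$, define the targets
\[
 \mu_\sigma(dx)=(1+\sigma f(x^1))\,\mathcal N(dx),\qquad\sigma\in\{-1,0,1\}.
\]
They satisfy Assumption~\ref{ass:tails} with $\kappa$ depending only on $d$. In this appendix, risks, norms, and expectations are indexed by $\sigma$.

Under $\sigma=0$ and given $r$, the vectors $I_r$ and $N=\frac2\pi Z$ are independent standard Gaussians, and $X_1=\beta I_r+\alpha N$. The ideal field for $\mu_0$ is thus zero. For $\norm v_0<\infty$, Gaussian integration by parts in $N$ gives
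\begin{equation}\label{eq:tilt}
 L_\sigma(v)-L_\sigma(0)=\norm v_\sigma^2-2\sigma\mathcal B(v),\qquad
 \mathcal B(v)=\frac\pi2\,\E_0\big[\alpha(r)f'(X_1^1)\,v^1(U)\big].
\end{equation}
Also $\frac12\norm v_0^2\le\norm v_\sigma^2\le\frac32\norm v_0^2$. If the class has a polynomial envelope, a switch between two of these targets costs, for some $k$,
\begin{equation}\label{eq:switch}
 \omega_t\le C\,\E_0\big[|f(X_1^1)|(1+\norm\xi)^k\big],\qquad \BL(\mu_{t+1},\mu_t)\le2\E|f(G)|.
\end{equation}

\begin{lemma}[Block reduction]\label{lem:block}
Suppose that $\inf_\V L_\sigma\le L_\sigma(0)-\Delta$ for $\sigma=\pm1$. Draw independent uniform signs on consecutive blocks of length at most $H$. If
\[
 \pi^2m(H-1)\,\E f(G)^2\,\E f'(G)^2\le\Delta/2,
\]
then every learner has $\E F_t(v_t)\ge\Delta/2$ at each round of these blocks.
\end{lemma}
\begin{proof}
Fields with $\norm v_0=\infty$ have infinite risk and can be excluded. Give the learner all past triples and its seeds, and let $\bar\sigma$ be the conditional mean of the current sign. By \eqref{eq:tilt} and Cauchy--Schwarz, the conditional mean of $L_\sigma(v_t)-L_\sigma(0)$ is at least
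\[
 \tfrac12\norm{v_t}_0^2-\pi|\bar\sigma|\,\norm{v_t}_0\big(\E f'(G)^2\big)^{1/2}\ge-\frac{\pi^2}2\bar\sigma^2\,\E f'(G)^2.
\]
Only the $n\le m(H-1)$ earlier target draws of the current block carry information about its sign. Let $p_\pm$ be their joint densities. Subadditivity of the squared Hellinger distance gives
\[
 \E\bar\sigma^2=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2
 \le n\,\E\big[2-2\sqrt{1-f(G)^2}\big]\le2n\,\E f(G)^2.
\]
So $\E[L_\sigma(v_t)-L_\sigma(0)]\ge-\Delta/2$. Add $L_\sigma(0)-\inf_\V L_\sigma\ge\Delta$.
\end{proof}
In both constructions below, the budget holds for every sign sequence. A bound averaged over the signs therefore holds for at least one deterministic sequence.

\subsection{Matching the Upper Bounds}
\begin{proposition}[Lower bound for analytic classes]\label{prop:lower}
Let $\lambda$ be as in Assumption~\ref{ass:path}. Let $\V$ satisfy Assumption~\ref{ass:class} and contain the constant fields $\vartheta\mathbf e$ for $|\vartheta|\le\vartheta_0$, where $\vartheta_0>0$. For all $m,T$, every $1\le\Omega\le T$, and every learner, there is a target sequence with both variations at most $\Omega$ on which
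\[
 \E\Reg\ge c\big(\Omega+T^{1/3}(\Omega/m)^{2/3}\big).
\]
\end{proposition}
\begin{proof}
Take $f(x)=\tau\sin x$. Then $\mathcal B(\mathbf e)=c_1\tau$ with $c_1=\frac\pi2e^{-1/2}\int\alpha\,d\lambda>0$. By \eqref{eq:switch}, a switch costs at most $C_1\tau$ in either variation. Put
\[
 \tau_0=\min\{1/2,\ 1/C_1,\ \vartheta_0/c_1,\ c_1/(\sqrt2\pi)\}.
\]
For $\tau\le\tau_0$, the field $\sigma c_1\tau\mathbf e$ gives $\Delta=c_1^2\tau^2$, and Lemma~\ref{lem:block} applies whenever $m(H-1)\tau^2\le\tau_0^2$.

First take $\tau=\tau_0(\Omega/(mT))^{1/3}$ and $H=\lceil(T/\Omega)^{2/3}m^{-1/3}\rceil$, which satisfy this condition. Blocks of length $H$, with a shorter last block, give at most $T/H$ switches. Their total cost is at most $C_1\tau T/H\le\Omega$. The regret is at least $T\Delta/2=cT^{1/3}(\Omega/m)^{2/3}$.

Next take $\tau=\tau_0$ and $H=1$ for the first $\lfloor\Omega\rfloor$ rounds, and use the target $\mathcal N$ afterwards. The total cost is at most $\Omega$. The later rounds have nonnegative excess risk, since their ideal field is $0\in\V$. The regret is at least $c\Omega$. The larger of the two bounds proves the claim.
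\end{proof}

\subsection{Activations with a Flat Interval}
\begin{proposition}[Square-root lower bound]\label{prop:flat}
Let $\lambda$ be uniform. Let $\phi:\R\to\R$ be bounded, continuous, nondecreasing, nonconstant, and constant near some $z_0$. Let $\V$ be a uniformly bounded class containing the fields $\vartheta[\phi(z_0+ax^1)-\phi(z_0)]\mathbf e$ for all sufficiently small $|\vartheta|,|a|$. For each $\delta\in(0,1)$ there is $c_\delta>0$ such that, for all $m,T$, all $0<\Omega\le c_\delta T$, and every learner, some target sequence with $\Omega_{1:T}\le\Omega$ gives
\[
 \E\Reg\ge c_\delta\sqrt{T\Omega/m}\,\Big(\frac\Omega{mT}\Big)^{\delta}.
\]
\end{proposition}
The hypothesis holds for the full class of norm-constrained networks with one hidden layer, once the constraints are positive and the hidden bias can reach $z_0$.
\begin{proof}
Put $\varepsilon=\delta/2$ and $\zeta=(\Omega/(mT))^{1/(2-2\varepsilon)}$. Constants in this proof may depend on $\varepsilon$. Choosing $c_\delta$ small makes $\zeta$ as small as needed.

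\textbf{Step 1: a tail perturbation.} Define $R$ by $\Pr(G>R)=\zeta$, so that $R$ is large. Let $g(x)=\min\{1,(x-R)_+\}$ and $f=\tau(g-\E g(G))$, where $\tau\le1/2$ is fixed in Step~3. Then $f'\ge0$ almost everywhere, and
\[
 \E f(G)^2\le\tau^2\zeta,\qquad\E f'(G)^2\le\tau^2\zeta,\qquad\E f'(G)\ge\tau\zeta/2.
\]
Since $|f(x)|\le\tau(\mathbf1\{x>R\}+\zeta)$, H\"older's inequality in \eqref{eq:switch} bounds the cost of a switch by $C_2\tau\zeta^{1-\varepsilon}$.

\textbf{Step 2: a field that sees it.} Let $z_1\in(0,\infty)$ be the largest radius for which $\phi$ is constant on $[z_0-z_1,z_0+z_1]$. For one choice of sign, $\psi(z)=\pm[\phi(z_0\pm z_1z)-\phi(z_0)]$ is nondecreasing, zero on $[-1,1]$, and positive on $(1,\infty)$. Let $\rho=\sqrt{1-\varepsilon/2}$ and $w(x,r)=\psi(x^1/(\rho R))\mathbf e$. For large $R$, the class contains $\vartheta w$ for all $|\vartheta|$ below a fixed threshold. Since $\log(1/\zeta)\sim R^2/2$,
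\[
 \norm w_\sigma^2\le C\Pr(|G|>\rho R)\le C\zeta^{1-\varepsilon}.
\]
Fix $\rho'\in(\rho,1)$ and condition on $X_1$ with $X_1^1\ge R$. On $\{\beta(r)\ge\rho',\ X_0^1\ge0\}$ we have $w^1(U)\ge\psi(\rho'/\rho)>0$. A negative value of $w^1(U)$ requires $X_0^1<-\rho R$. Hence
\[
 \E_0[\alpha(r)w^1(U)\mid X_1]\ge\tfrac12\psi(\rho'/\rho)\int_{\{\beta\ge\rho'\}}\alpha\,dr-C\Pr(G<-\rho R)\ge c
\]
for large $R$, and $\mathcal B(w)\ge c\tau\zeta$. Insert $v=\sigma\vartheta w$ in \eqref{eq:tilt}, with $\vartheta$ a small constant multiple of $\tau\zeta^\varepsilon$. This gives $\Delta=c_2\tau^2\zeta^{1+\varepsilon}$, where $c_2>0$ does not depend on $\tau$ or $\zeta$.

\textbf{Step 3: choose the blocks.} Fix $\tau$ with $C_2\tau\le1$ and $\pi^2\tau^2\le c_2/2$, and take $H=\lceil\zeta^{\varepsilon-1}/m\rceil$. Then $\pi^2m(H-1)\tau^4\zeta^2\le\Delta/2$, so Lemma~\ref{lem:block} applies. The total variation is at most $(T/H)\zeta^{1-\varepsilon}\le mT\zeta^{2-2\varepsilon}=\Omega$. The regret is at least
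\[
 \frac{T\Delta}2=cT\Big(\frac\Omega{mT}\Big)^{\frac12+\frac\varepsilon{1-\varepsilon}}
 \ge c\sqrt{T\Omega/m}\,\Big(\frac\Omega{mT}\Big)^\delta,
\]
because $\varepsilon/(1-\varepsilon)\le\delta$.
\end{proof}

\end{document}
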